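# Optimization from Samples Is Equivalent to Learning One Number for Mixture-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask what must be learned about a function in order to optimize it from samples. PAC learnability is known to be insufficient, even for convex functions, and recovering the function everywhere is known to be unnecessary. We give a necessary and sufficient condition for classes of $[0,1]$-valued functions that are closed under mixtures. The samples come from a known discrete distribution, and the functions are either convex on $[0,1]^n$ or minimized over $2^{\mathrm{poly}(n)}$ feasible solutions. Such a class can be optimized to every additive error $\epsilon$ from $\mathrm{poly}(n,1/\epsilon)$ samples if and only if one number can be estimated in the same sense. This number is the amount by which the optimum improves on a suitable randomized baseline, chosen before seeing the data. As a consequence, an optimizer that succeeds with probability $0.51$ at every accuracy can be amplified to any confidence, although its solutions cannot be evaluated. When the labels are coin flips, we also show that at fixed accuracy, finding a solution takes at most quadratically more samples than estimating this number. That bound is independent of the dimension and is tight. Our reductions are information-theoretic.

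**Keywords:** Optimization from samples, convex optimization, learnability, sample complexity

## 1. Introduction

This paper concerns decisions that must be made from a fixed data set. The objective was observed at points that the decision maker did not choose, and no further evaluations are possible.

A retailer, for instance, may know its revenue under past price vectors. A transit agency may know the delays produced by past timetables. Each can put two questions to the data. The first is how much could be gained over some default decision. The second is which decision achieves that gain. The first answer is one number, while the second is a high-dimensional point that may lie far from every observation.

Balkanski and Singer (2017a) showed that the second question can require superpolynomially many samples even when the objective is convex and PAC learnable. They also showed that approximating the objective everywhere is more than what is needed, and they asked which classes of functions can be optimized from samples. We show that for classes closed under mixtures, the two questions above are equivalent. Two small examples explain the form of this statement.

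### 1.1. The optimal value can be useless, and it can be unnecessary

Consider the functions $x$ and $1-x$ on $[0,1]$, sampled only at $x=1/2$. Both have minimum $0$, so the optimal value is known. Yet every algorithm has error at least $1/2$ on one of them. The hard functions of Balkanski and Singer (2017a) also share a known minimum. The picture changes when we add the mixtures of the two functions. Their average is the constant $1/2$, which produces the same samples and has a different minimum. The difficulty of finding a solution now shows up as a difficulty of estimating a value.

Next, consider the functions $\theta+(1-\theta)x$ for $\theta\in[0,1]$, sampled only at $x=1$. This class is closed under mixtures, and $x=0$ is always optimal. The samples say nothing about the optimal value $\theta$. A necessary condition must therefore measure the optimum relative to a well-chosen reference, which here is the point $0$.

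### 1.2. Optimization from samples and learning the gain

Let $\mathcal F$ be a class of functions $f:\mathcal X\to[0,1]$, let $A\subseteq\mathcal X$ be the set of feasible solutions, and let $\mathrm{opt}(f)=\inf_{x\in A}f(x)$. The class is *mixture-closed* if $\lambda f+(1-\lambda)g\in\mathcal F$ for all $f,g\in\mathcal F$ and $\lambda\in[0,1]$. Examples, each restricted to values in $[0,1]$, are convex, $\rho$-Lipschitz convex, and $\lambda$-strongly convex functions, polynomials of bounded degree, submodular functions, and coverage functions with no bound on the universe. Maximization is covered by passing to $1-f$.

Sample points are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X$. We assume that $\mathcal D$ is *discrete*, meaning that its support is countable. The support need not meet $A$, and none of our bounds depends on its size. We consider two kinds of samples.

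- An *exact sample* is a pair $(x,f(x))$, as in Balkanski and Singer (2017a).
- A *noisy sample* is a pair $(x,y)$, where $y\in\{0,1\}$ equals $1$ with probability $f(x)$. Any label in $[0,1]$ with conditional mean $f(x)$ can be converted to this form by randomized rounding.

Algorithms may be randomized, may depend on $\mathcal F$, $A$ and $\mathcal D$, and have no limit on computation.

**Definition 1** *The class $\mathcal F$ is $\epsilon$-optimizable from $m$ samples if some algorithm, given $m$ samples of any $f\in\mathcal F$, returns $\tilde x\in A$ with $\mathbb E f(\tilde x)\le \mathrm{opt}(f)+\epsilon$. It is* optimizable from samples *if $m=\mathrm{poly}(n,1/\epsilon)$ suffices for every $\epsilon>0$. It is* weakly optimizable from samples *if, for every $\epsilon>0$, $\mathrm{poly}(n,1/\epsilon)$ samples suffice to obtain $f(\tilde x)\le\mathrm{opt}(f)+\epsilon$ with probability at least $1/2+1/\mathrm{poly}(n,1/\epsilon)$.*

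By Markov's inequality, being optimizable from samples is the same as achieving error $\epsilon$ with probability $1-\delta$ from $\mathrm{poly}(n,1/\epsilon,1/\delta)$ samples. This is the requirement of Balkanski and Singer (2017a) for the distribution $\mathcal D$.

**Definition 2** *A* baseline *is a finitely supported distribution $\mu$ on $A$. Write $\mu(f)=\mathbb E_{x\sim\mu}f(x)$. The* gain *of $f$ over $\mu$ is*
$$\mathrm{gain}_\mu(f)=\mu(f)-\mathrm{opt}(f).$$
*The class $\mathcal F$ has* learnable gain *if for every $\epsilon>0$ there are a baseline $\mu$ and a statistic $v\in[0,1]$ of $\mathrm{poly}(n,1/\epsilon)$ samples such that $\mathbb E|v-\mathrm{gain}_\mu(f)|\le\epsilon$ for all $f\in\mathcal F$.*

The baseline may depend on $\mathcal F$, $\mathcal D$ and $\epsilon$, but not on $f$ or on the samples. A gain learner is not asked to predict $f$ at any point.

*Does learning this one number capture optimization from samples?*

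### 1.3. Main result

For mixture-closed classes, it does.

**Theorem** *Let $\mathcal F$ be a mixture-closed class of $[0,1]$-valued functions and let $\mathcal D$ be a known discrete distribution. Assume that either $|A|\le 2^{\mathrm{poly}(n)}$, or $A=\mathcal X=[0,1]^n$ and the functions are convex. For exact samples, and separately for noisy samples, the following are equivalent:*

1. *$\mathcal F$ is optimizable from samples;*
2. *$\mathcal F$ has learnable gain;*
3. *$\mathcal F$ is weakly optimizable from samples.*

The theorem follows from quantitative reductions, which we summarize for finite $A$ with $b=\ln|A|$.

- **From the gain to a solution (Section 2).** An estimator with error $\epsilon$ from $m$ samples yields an optimizer with error $O(\epsilon\log(b/\epsilon))$ from $m\cdot\tilde O(b/\epsilon^2)$ samples. With a larger polynomial overhead, the reduction preserves multiplicative approximation ratios up to an additive $4\epsilon$.
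- **A dimension-free bound (Section 2.3).** With noisy samples, $O(m^2/\epsilon^2)$ samples give error $O(\epsilon)$, however large $A$ is. Neither this square nor the factor $b$ above can be avoided, even for convex functions.
- **From a solution to the gain (Section 3).** An optimizer with error $\epsilon^2$ and constant success probability above $1/2$ yields an estimator with error $O(\epsilon\log(b/\epsilon))$. The sample size grows by a factor $\mathrm{poly}(b,1/\epsilon)$. The square root in the accuracy and the threshold $1/2$ are both necessary.

Section 4 restates the characterization in terms of lower bounds. With noisy samples, hardness is always witnessed by just two functions that are nearly indistinguishable and have no good solution in common.

### 1.4. Technical overview

The usual reductions from search to decision are not available here. Fixing a coordinate of the solution changes the feasible set, and adding a linear perturbation may leave the class. In both cases the estimator no longer has a guarantee. We use only the operation of averaging members of the class.

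To obtain a solution, we fix a prior and draw samples until further samples say little about the optimal solution. We then compare two synthetic objectives. The first averages posterior draws that share an optimal solution, and the second averages unconstrained posterior draws. They generate almost the same samples, so the estimator forces their gains to be almost equal. The first retains the full gain. The second is close to the posterior mean, which the algorithm knows and can minimize. To make the overhead nearly linear in $b$, we increase the number of averaged draws in phases, using the fact that the minimizer of an average of $k$ draws carries only $b/k$ nats about each draw.

The converse starts from an algorithm that never reports a value. We run it on mixtures of the unknown $f$ with a known $g$, and evaluate $g$ at its answers. By an envelope argument, these evaluations reveal how much is lost by using one solution for both functions. Applying this at logarithmically many scales shows that two priors with similar samples lose the same amount when served by a single solution. Duality then produces the baseline and the estimator together.

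### 1.5. Related work

**Optimization from samples.** The model is due to Balkanski et al. (2017), who proved hardness for coverage functions and introduced recoverability as a sufficient condition. Hardness for convex and submodular minimization was shown by Balkanski and Singer (2017a,b). Rosenfeld et al. (2018) obtained an equivalence with PMAC learning after changing the goal to that of competing with a sampled set of candidates. Recently, Qian et al. (2026) asked which notion of learnability supports offline optimization, and proved that accuracy along the trajectory of an optimizer is sufficient in several settings. Our condition keeps the global optimum as the benchmark and is also necessary. It does not cover classes that are not mixture-closed, and for multiplicative approximations we prove only sufficiency.

**Values and solutions.** For deterministic algorithms and classes that are convex and symmetric, computing the optimal value and finding an optimal point are known to be equivalent. Krieg (2026) shows that they can differ for randomized algorithms. We allow randomization and assume no symmetry, at the price of a polynomial overhead. In learning theory, Vadhan (2017) and Kothari and Livni (2018) give efficient reductions from learning to refuting random labels. Our estimator needs no guarantee outside $\mathcal F$, which need not contain an analogue of random labels. Kong and Valiant (2018) and Kong et al. (2020) show that in linear models, the optimal value can be estimated from about the square root of the number of samples needed to attain it. Corollary 8 shows that for binary labels, a known discrete feature distribution and a convex model, no larger saving is possible.

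**Partial monitoring and decision making.** In finite partial monitoring games, sublinear regret is characterized by the observability of differences of losses (Bartók et al., 2014). This is a qualitative relative of Section 3, with constants that depend on the game. For convex model classes, the information ratio and the decision-estimation coefficient give bounds in terms of the logarithm of the number of decisions (Russo and Van Roy, 2016; Foster et al., 2022; Chen et al., 2024). Theorem 16 adapts that argument and reduces its condition to pairs of functions, in the spirit of Donoho and Liu (1991).

**Techniques.** Tracking information about the optimal solution comes from Russo and Van Roy (2016). Dividing information among independent draws is familiar from generalization bounds (Bu et al., 2020). Conditioning to remove correlations follows Raghavendra and Tan (2012) and Brandão and Harrow (2013). Recovering values from decisions is the envelope argument of Myerson (1981) and Milgrom and Segal (2002). Passing from pairs to large mixtures by doubling is standard in the study of approximate convexity begun by Hyers and Ulam (1952).

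## 2. Learning the gain suffices for optimization from samples

We begin with two general lemmas in Section 2.1 and give the reduction in Section 2.2. Section 2.3 removes the dependence on $|A|$ for noisy samples and shows that both reductions are tight.

Except in the examples and in Theorem 14, $\mathcal F$ is mixture-closed and $A$ is finite. Results hold for both kinds of samples unless stated otherwise. For $\epsilon\in(0,1/2]$ we set
$$b=\max(1,\ln|A|),\qquad K=\lceil b/\epsilon^2\rceil,\qquad L=\lceil\log_2K\rceil .$$
The standard inequalities that we use are listed in Appendix A.

### 2.1. Two general lemmas

A *prior* $\sigma$ is a finitely supported distribution on $\mathcal F$. The first lemma lets us design an algorithm for one prior at a time.

**Lemma 3** *Let $\mathcal C$ be a compact convex set and let $\{\Phi_i\}$ be continuous affine functions on $\mathcal C$. Suppose that for every finitely supported distribution over $i$, some $c\in\mathcal C$ has $\mathbb E_i\Phi_i(c)\le\Delta$. Then some $c\in\mathcal C$ has $\Phi_i(c)\le\Delta$ for all $i$.*

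This is a standard minimax statement. Appendix B proves it and checks that it applies when $\mathcal C$ is the set of algorithms, or of statistics with a given bound, on a given number of samples.

We write $\bar\sigma$ for the mean of $\sigma$, and $\sigma^k$ for the law of the average of $k$ independent draws from $\sigma$. Closure under mixtures ensures that $\bar\sigma\in\mathcal F$ and that $\sigma^k$ is a prior. We write $P^m_\sigma$ for the law of $m$ samples of a single function $f\sim\sigma$. The *gap* of a prior is
$$\mathrm{gap}(\sigma)=\mathrm{opt}(\bar\sigma)-\mathbb E_{f\sim\sigma}\mathrm{opt}(f)\in[0,1].$$
It is the least expected error of a solution chosen without samples. We let $\mathrm{gap}(f,g)$ be the gap of the uniform prior on $f$ and $g$.

**Lemma 4** *Let $\sigma$ and $\tau$ be priors.*

1. *If $k\ge K$, then $0\le \mathrm{opt}(\bar\sigma)-\mathbb E_{f\sim\sigma^k}\mathrm{opt}(f)\le\epsilon$.*
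2. *If $f_j,f_j'$ are independent draws from $\sigma^{2^j}$, then $0\le\mathrm{gap}(\sigma)-\sum_{j=0}^{L-1}\mathbb E\,\mathrm{gap}(f_j,f'_j)\le\epsilon$.*
3. *For all $k$ and $m$, $\mathrm{KL}(P^m_{\tau^k}\|P^m_{\sigma^k})\le k\,\mathrm{KL}(P^m_\tau\|P^m_\sigma)$. The same holds for total variation distance.*

**Proof** In the first claim, the lower bound is the concavity of $\mathrm{opt}$. The difference is at most $\mathbb E\max_{x\in A}(\bar\sigma(x)-f(x))\le\sqrt{b/(2k)}\le\epsilon$, by Hoeffding's maximal inequality.

For the second claim, the $j$th term equals $\mathbb E_{\sigma^{2^{j+1}}}\mathrm{opt}-\mathbb E_{\sigma^{2^j}}\mathrm{opt}$. The sum telescopes, and the first claim applies since $2^L\ge K$.

For the third claim, condition on the $m$ sample points, whose law does not depend on the prior. The $k$ independent draws give $k$ independent label vectors at these points, which multiplies either divergence by at most $k$. The labels of the averaged function can be generated from these vectors. For exact samples we average them. For noisy samples we copy, independently for each sample, the label of a uniformly random one of the $k$ draws. The claim follows by data processing and by taking the expectation over the points. ■

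### 2.2. The reduction

In the rest of Section 2, $\mu$ may be any finitely supported distribution on $\mathcal X$, feasible or not. Let $G(\sigma)=\mathbb E_{f\sim\sigma}\mathrm{gain}_\mu(f)$.

An algorithm would like to improve on the baseline by $G(\sigma)$. By minimizing $\bar\sigma$ it improves by $\mathrm{gain}_\mu(\bar\sigma)$, and Lemma 4 gives
$$\mathrm{gain}_\mu(\bar\sigma)\ge G(\sigma^k)-\epsilon\qquad\text{for all }k\ge K. \tag{1}$$
We therefore want to increase $k$ from $1$ to $K$ without losing gain. The next lemma is the main step.

**Lemma 5** *Let $\sigma$ be a prior, let $k,q,m\ge1$ be integers, and let $\delta>0$. There are an integer $0\le t<\lceil qb/\delta^2\rceil$ and priors $\tau_0,\tau_1$ with the following properties, where $\sigma'$ is the posterior of $f\sim\sigma$ after $tm$ samples.*

1. ***Indistinguishability.*** *$\bar\tau_0=\bar\tau_1$ and $\mathrm{TV}(P^m_{\tau_0},P^m_{\tau_1})\le\delta$.*
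2. ***Gain.*** *$G(\tau_1)\ge G(\sigma^k)$ and $G(\tau_0)=\mathbb E\,G((\sigma')^{qk})$.*

**Proof** We construct a random solution $S$ that has the required gain and shares little information with $f$. The two priors then differ in whether they condition on $S$.

Let $f=f_1,f_2,\dots,f_k$ be independent draws from $\sigma$. Let $S$ minimize their average over $A$, with ties broken by a fixed order. By symmetry among the draws,
$$\mathbb E[\mu(f)-f(S)]=G(\sigma^k). \tag{2}$$
By independence, $\sum_iI(f_i;S)\le I(f_1,\dots,f_k;S)\le b$. Symmetry then gives $I(f;S)\le b/k$.

Let $T=\lceil qb/\delta^2\rceil$, and let $Z_1,\dots,Z_T$ be blocks of $m$ samples of $f$. Given $f$, the blocks are independent of each other and of $S$. By data processing, $I(S;Z_1,\dots,Z_T)\le b/k$. By the chain rule, some $t<T$ satisfies
$$I(S;Z_{t+1}\mid Z_{\le t})\le \frac{b}{kT}.$$
Let $\sigma'$ be the law of $f$ given $Z_{\le t}$, and let $\sigma''$ be its law given both $Z_{\le t}$ and $S$. The left side above equals $\mathbb E\,\mathrm{KL}(P^m_{\sigma''}\|P^m_{\sigma'})$.

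Define $\tau_0$ by drawing $Z_{\le t}$ and then a function from $(\sigma')^{qk}$. Define $\tau_1$ by drawing $(Z_{\le t},S)$ and then a function from $(\sigma'')^{qk}$. Both are supported on the finitely many averages of $qk$ elements of the support of $\sigma$, and both have mean $\bar\sigma$. Convexity of KL, Lemma 4 and Pinsker's inequality give
$$\mathrm{TV}(P^m_{\tau_1},P^m_{\tau_0})\le\sqrt{\frac12\cdot qk\cdot\frac b{kT}}\le\delta .$$

The formula for $G(\tau_0)$ holds by definition. For a function $g$ drawn as in the definition of $\tau_1$, we have $\mathrm{gain}_\mu(g)\ge\mu(g)-g(S)$. Given $(Z_{\le t},S)$, the functions $g$ and $f$ have the same mean. Hence $G(\tau_1)\ge\mathbb E[\mu(f)-f(S)]$, and (2) completes the proof. ■

**Theorem 6** *Let $\alpha\in(0,1]$, and let $v\in[0,1]$ be a statistic of $m$ samples such that*
$$\alpha\,\mathrm{gain}_\mu(f)-\epsilon\le\mathbb E_f v\le\mathrm{gain}_\mu(f)+\epsilon\qquad\text{for all }f\in\mathcal F.$$
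*For every integer $r\ge1$, there is an algorithm that uses $r\lceil K^{1/r}\rceil Km$ samples and returns $\tilde x\in A$ with*
$$\mu(f)-\mathbb E f(\tilde x)\ge\alpha^r\,\mathrm{gain}_\mu(f)-(3r+1)\epsilon\qquad\text{for all }f\in\mathcal F.$$

**Proof** By Lemma 3, it suffices to achieve this on average over an arbitrary known prior $\sigma_0$. Let $q=\lceil K^{1/r}\rceil$. Apply Lemma 5 with $\delta=\epsilon$ to any $\sigma$ and $k$. The guarantee on $v$ gives
$$G(\tau_0)\ge\mathbb E_{\tau_0}v-\epsilon\ge\mathbb E_{\tau_1}v-2\epsilon\ge\alpha G(\tau_1)-3\epsilon .$$
Thus, after at most $qKm$ samples, the posterior satisfies
$$\mathbb E\,G((\sigma')^{qk})\ge\alpha\,G(\sigma^k)-3\epsilon. \tag{3}$$

The algorithm has $r$ phases. In phase $i$, it applies (3) to its current posterior $\sigma_{i-1}$ with $k=q^{i-1}$. It reads the prescribed number of fresh samples and obtains the posterior $\sigma_i$. By induction,
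$$\mathbb E\,G\big((\sigma_r)^{q^r}\big)\ge\alpha^rG(\sigma_0)-3r\epsilon .$$
It returns a minimizer of $\bar\sigma_r$, which improves on the baseline by $\mathbb E\,\mathrm{gain}_\mu(\bar\sigma_r)$ in expectation. Since $q^r\ge K$, inequality (1) finishes the proof. ■

With $\alpha=1$ and $r=L$, the algorithm uses $2LKm$ samples and has error $(3L+1)\epsilon$. With $r=1$, it uses $K^2m$ samples and preserves the ratio $\alpha$. For instance, when maximizing a set function that vanishes on the empty set, the gain over the empty set is the optimal value. An $\alpha$-approximation of that value then yields an $\alpha$-approximate solution, up to an additive $4\epsilon$.

### 2.3. A dimension-free reduction for noisy samples

With noisy samples, a random function and its mean generate the same law for a single sample. We can therefore use the posterior mean in place of a large average. The resulting guarantee is also stronger: whatever gain a conservative statistic reports for $f$ can be attained for that same $f$.

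**Theorem 7** *Let $v\in[0,1]$ be a statistic of $m$ noisy samples with $\mathbb E_fv\le\mathrm{gain}_\mu(f)+\epsilon$ for all $f\in\mathcal F$. For every $M\ge1$, there is an algorithm that uses $M$ noisy samples and returns $\tilde x\in A$ with*
$$\mu(f)-\mathbb Ef(\tilde x)\ge\mathbb E_fv-\epsilon-\frac{m}{2\sqrt M}\qquad\text{for all }f\in\mathcal F.$$

**Proof** By Lemma 3, we may fix a prior $\sigma$. Consider an infinite sequence of samples $z_i=(x_i,y_i)$ of $f\sim\sigma$. Let $\sigma_t$ be the posterior after $t$ samples, and let
$$h_t=H(y_{t+1}\mid x_{t+1},z_{\le t})\in[0,\ln2].$$

Condition on $z_{\le t}$ and on the next $m$ points. Each of the next $m$ labels is marginally a coin whose bias is the value of $\bar\sigma_t$ at its point. Under the fixed function $\bar\sigma_t$, the labels have the same marginals and are independent. The divergence between these two laws is the sum of the marginal entropies minus the joint entropy. By exchangeability, the expected sum is $mh_t$. By the chain rule and the independence of the points, the expected joint entropy is $\sum_{j<m}h_{t+j}$. Hence
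$$\mathbb E\,\mathrm{KL}(P^m_{\sigma_t}\|P^m_{\bar\sigma_t})=\sum_{j=0}^{m-1}(h_t-h_{t+j}).$$
Summed over $0\le t<M$, the $j$th term telescopes to at most $j\ln2$. So for some $t<M$ the expected divergence is at most $m^2/(2M)$, and the expected total variation distance is at most $m/(2\sqrt M)$.

Return a minimizer of $\bar\sigma_t$. Since $\bar\sigma_t\in\mathcal F$, its expected improvement is
$$\mathbb E\,\mathrm{gain}_\mu(\bar\sigma_t)\ge\mathbb E\big[\mathbb E_{\bar\sigma_t}v\big]-\epsilon\ge\mathbb E_\sigma v-\epsilon-\frac m{2\sqrt M}.\qquad ■$$

Since $A$ need not meet the support of $\mathcal D$, the theorem also applies to supervised learning.

**Corollary 8** *Fix a discrete feature distribution, a convex set of regression functions for binary labels, a finite hypothesis class, and a loss with values in $[0,1]$. Suppose that, for each of these regression functions, the least risk of a hypothesis can be estimated with expected error $\epsilon$ by one estimator using $m$ examples. Then a hypothesis with expected excess risk at most $3\epsilon$ can be learned from $\lceil m^2/\epsilon^2\rceil$ examples.*

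**Proof** Let $\mathcal X$ be the disjoint union of the features, the set $A$ of hypotheses, and a point $\star$. Extend each regression function so that it gives the risk on $A$ and equals $1$ at $\star$. The extension is affine in the regression function, so the resulting class is mixture-closed. Apply Theorem 7 with $\mu$ concentrated at $\star$ and with $v$ equal to one minus the estimate, clipped to $[0,1]$. ■

**Tightness.** One class of convex functions shows that both overheads are needed. The proof is in Appendix B.

**Proposition 9** *For every even $n$, there are a mixture-closed class of convex functions $[0,1]^n\to[0,1]$, a discrete distribution, and a baseline with the following properties. The gain can be estimated with expected error $\epsilon$ from $O(1/\epsilon^2)$ exact samples, or from $O(\sqrt n/\epsilon+1/\epsilon^2)$ noisy samples. With at most $n/4$ samples of either kind, every algorithm has expected optimization error at least $1/16$ on some function in the class.*

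For convex functions one can take $b=O(n\log(1/\epsilon))$, as shown in Appendix C. The linear dependence on $b$ in Theorem 6 is thus optimal up to logarithmic factors. Moreover, the exponent $2$ in Theorem 7 is optimal, and that theorem fails for exact samples.

## 3. Learnability of the gain of optimizable classes

In this section we prove the converse. We assume an optimizer that, given $m$ samples of any $f\in\mathcal F$, returns $\tilde x\in A$ with
$$\mathbb P\left[f(\tilde x)\le\mathrm{opt}(f)+\epsilon^2\right]\ge\tfrac12+\beta, \tag{4}$$
where $\beta>0$. Let $R$ be the smallest odd integer that is at least $\beta^{-2}\ln(1/\epsilon)$. We first extract numerical information from the optimizer (Section 3.1) and then construct the baseline (Section 3.2).

### 3.1. Learning the gap to a known function

**Lemma 10** *Assume (4). For every $g\in\mathcal F$ there is a statistic $u_g\in[0,1/2]$ of $Rm$ samples such that $|\mathbb E_fu_g-\mathrm{gap}(f,g)|\le4\epsilon$ for all $f\in\mathcal F$.*

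**Proof** Let $\phi(t)=\mathrm{opt}(f+tg)$ for $t\in[0,1]$. Its difference quotients lie in $[0,1]$, and
$$\mathrm{gap}(f,g)=\tfrac12\big(\phi(1)-\phi(0)-\mathrm{opt}(g)\big).$$
We use the optimizer to estimate slopes of $\phi$, and then integrate them.

Since $g$ is known, a sample $(x,y)$ of $f$ can be converted into a sample of $(f+tg)/(1+t)\in\mathcal F$. An exact label is replaced by $(y+tg(x))/(1+t)$. A noisy label is replaced, with probability $t/(1+t)$, by a coin of bias $g(x)$. Run the optimizer on $R$ disjoint blocks of converted samples, and let $s_t$ be the median of the values of $g$ at the $R$ answers.

If a run succeeds and returns $\tilde x$, then for every $t'\in[0,1]$,
$$\phi(t')\le(f+t'g)(\tilde x)\le\phi(t)+(t'-t)\,g(\tilde x)+2\epsilon^2 .$$
The numbers $s$ for which $\phi(t')\le\phi(t)+(t'-t)s+2\epsilon^2$ for all $t'$ form an interval. If a majority of the runs succeed, $s_t$ lies in this interval. By Hoeffding's inequality, this fails with probability at most $e^{-2\beta^2R}\le\epsilon^2$. In every case $\phi(t')-\phi(t)-(t'-t)s_t\le1$. Therefore
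$$\phi(t')\le\phi(t)+(t'-t)\,\mathbb Es_t+3\epsilon^2\qquad\text{for all }t,t'\in[0,1].$$

Let $w=\lceil1/\epsilon\rceil$. Apply this inequality to consecutive multiples of $1/w$, in both directions, and sum:
$$\frac1w\sum_{i=1}^{w}\mathbb Es_{i/w}-3w\epsilon^2\ \le\ \phi(1)-\phi(0)\ \le\ \frac1w\sum_{i=0}^{w-1}\mathbb Es_{i/w}+3w\epsilon^2 .$$
The two averages differ by at most $1/w$, so each is within $3w\epsilon^2+1/w\le7\epsilon$ of $\phi(1)-\phi(0)$. We take
$$u_g=\frac12\Big(\frac1w\sum_{i=0}^{w-1}s_{i/w}-\mathrm{opt}(g)\Big).$$
Only expectations were used, so the same $Rm$ samples serve for every $i$. Each $s_t$ lies in $[\mathrm{opt}(g),1]$, so $u_g\in[0,1/2]$. ■

It follows that the gap of a prior is nearly determined by the law of its samples.

**Lemma 11** *Assume (4). For all priors $\sigma$ and $\tau$,*
$$|\mathrm{gap}(\sigma)-\mathrm{gap}(\tau)|\le(16L+1)\epsilon+2^L\,\mathrm{TV}(P^{Rm}_\sigma,P^{Rm}_\tau).$$

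**Proof** Let $\eta$ be the total variation distance in the statement. By Lemma 10 and the third claim of Lemma 4, for every fixed $g\in\mathcal F$ and every $k$,
$$\big|\mathbb E_{f\sim\sigma^k}\mathrm{gap}(f,g)-\mathbb E_{f\sim\tau^k}\mathrm{gap}(f,g)\big|\le8\epsilon+k\eta/2 .$$
Take two independent draws from $\sigma^k$ and replace them, one at a time, by independent draws from $\tau^k$. In each step, condition on the draw that stays fixed and use it as $g$. The expected gap of the pair changes by at most $16\epsilon+k\eta$ in total. Sum over $k=2^j$ for $0\le j<L$, and apply the second claim of Lemma 4 to both priors. ■

### 3.2. Obtaining the baseline

Lemma 11 makes no reference to a baseline. We find one by applying the minimax lemma to the baseline and the estimator jointly.

**Theorem 12** *Assume (4). There are a baseline $\mu$ on $A$ and a statistic $v\in[0,1]$ of $\lceil4K^2/\epsilon^2\rceil Rm$ samples such that*
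$$\mathbb E_f|v-\mathrm{gain}_\mu(f)|\le(8L+2)\epsilon\qquad\text{for all }f\in\mathcal F.$$

**Proof** Let $B=2^L+1\le2K$. We first find a baseline $\mu$ and a statistic $u\in[-B,B]$ of $Rm$ samples such that
$$\zeta\cdot\big(\mathrm{gain}_\mu(f)-\mathbb E_fu\big)\le(8L+1)\epsilon\qquad\text{for all }f\in\mathcal F,\ \zeta\in\{+1,-1\}. \tag{5}$$
The left side is affine and continuous in $(\mu,u)$. By Lemma 3, it suffices to satisfy (5) on average over any finitely supported distribution of $(f,\zeta)$.

Let $p_+,p_-$ be the probabilities of the two signs, and let $\sigma_+,\sigma_-$ be the corresponding conditional priors. If a sign has probability zero, choose its prior arbitrarily. Write $P_\pm=P^{Rm}_{\sigma_\pm}$ and
$$\delta=\|p_+P_+-p_-P_-\|_1 .$$
Then $|p_+-p_-|\le\delta$, so $|p_\pm-1/2|\le\delta/2$. By the triangle inequality, $\mathrm{TV}(P_+,P_-)=\|\frac12P_+-\frac12P_-\|_1\le2\delta$.

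Let $u=B\cdot\mathrm{sign}(p_+P_+-p_-P_-)$, which contributes $-B\delta$ to the average of the left side of (5). Let $\mu$ be concentrated at a minimizer of $\bar\sigma_+$. The expected gain under $\sigma_+$ is then exactly $\mathrm{gap}(\sigma_+)$. Since $\mu$ is feasible, the expected gain under $\sigma_-$ is at least $\mathrm{gap}(\sigma_-)$. The average is therefore at most
$$\begin{aligned}p_+\mathrm{gap}(\sigma_+)-p_-\mathrm{gap}(\sigma_-)-B\delta&\le\tfrac12\big(\mathrm{gap}(\sigma_+)-\mathrm{gap}(\sigma_-)\big)+\delta-B\delta\\&\le(8L+1)\epsilon+(2^L+1-B)\delta,\end{aligned}$$
where the last step is Lemma 11. The coefficient of $\delta$ is zero, which proves (5).

Now average $u$ over $\lceil4K^2/\epsilon^2\rceil$ independent blocks. The result has bias at most $(8L+1)\epsilon$ and standard deviation at most $\epsilon$. Clipping it to $[0,1]$ does not increase its error. ■

The next proposition, proved in Appendix C, shows the limits of this direction.

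**Proposition 13** *The following hold for exact samples and suitable discrete distributions.*

1. *For every $\epsilon\le1/4$, some mixture-closed class of convex functions is $\epsilon^2$-optimizable from one sample, while for every baseline and every sample size, every gain estimator has worst-case expected error at least $\epsilon/4$.*
2. *Some mixture-closed class of convex functions can be minimized exactly with probability $1/2$, but is not optimizable from samples.*
3. *Some class of convex functions that is not mixture-closed can be minimized exactly with probability $1-1/n$, but is not optimizable from samples.*

**Learnability and optimization.** We can now combine the two directions.

**Theorem 14** *Under the assumptions of the theorem in Section 1.3, a class is optimizable from samples if and only if it has learnable gain, if and only if it is weakly optimizable from samples.*

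**Proof** Suppose that $|A|\le2^{\mathrm{poly}(n)}$. Then $K=\mathrm{poly}(n,1/\epsilon)$ and $L=O(\log(n/\epsilon))$. An optimizable class is weakly optimizable by Markov's inequality. A weakly optimizable class has learnable gain by Theorem 12, since $(8L+2)\epsilon\le\eta$ for some $\epsilon=1/\mathrm{poly}(n,1/\eta)$. A class with learnable gain is optimizable by Theorem 6 with $\alpha=r=1$. For convex functions on the cube, we apply the same theorems to a grid, as detailed in Appendix C. ■

## 4. Indistinguishability and gap are the only obstacle

Balkanski and Singer (2017a) prove hardness by exhibiting functions that are indistinguishable from samples and have a large gap. For mixture-closed classes, witnesses of this general kind always exist. The first result holds for both kinds of samples and does not mention a baseline.

**Proposition 15** *If $\mathcal F$ is not $2\epsilon$-optimizable from $\lceil Kb/\delta^2\rceil m$ samples, then there are priors $\tau_0,\tau_1$ with the same mean such that*
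$$\mathrm{TV}(P^m_{\tau_0},P^m_{\tau_1})\le\delta\qquad\text{and}\qquad\mathbb E_{\tau_0}\mathrm{opt}-\mathbb E_{\tau_1}\mathrm{opt}>\epsilon .$$

**Proof** By Lemma 3, there is a prior $\sigma$ on which every algorithm with this many samples has expected error above $2\epsilon$. Apply Lemma 5 with $k=1$, $q=K$ and any $\mu$. Minimizing $\bar\sigma'$ is one such algorithm, so $\mathbb E\,\mathrm{gain}_\mu(\bar\sigma')<G(\sigma)-2\epsilon$. By (1), $G(\tau_0)<G(\sigma)-\epsilon\le G(\tau_1)-\epsilon$. The baseline terms cancel because the means are equal. ■

Conversely, two priors with the same mean and different expected optima have different gaps, so Lemma 11 turns such a pair into a lower bound when $\delta$ is small enough. With noisy samples, the two priors can be replaced by two functions. Let $d_{\mathcal D}(f,g)$ be the Hellinger distance between one noisy sample of $f$ and one of $g$. It satisfies
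$$\mathbb E_{\mathcal D}(f-g)^2\le d_{\mathcal D}^2(f,g)\le2\,\mathbb E_{\mathcal D}|f-g| .$$

**Theorem 16** *Let $\gamma>0$.*

1. *If some $f,g\in\mathcal F$ have $\mathrm{gap}(f,g)>\epsilon$ and $d^2_{\mathcal D}(f,g)<\gamma$, then $\mathcal F$ is not $\epsilon/2$-optimizable from $m\le1/(4\gamma)$ noisy samples.*
2. *Otherwise, $\mathcal F$ is $(2L+1)\epsilon$-optimizable from $\lceil4b/(\epsilon\gamma)\rceil$ noisy samples.*

**Proof** In the first case, the laws of $m$ samples of $f$ and of $g$ are within total variation distance $\sqrt{m\gamma}\le1/2$. Every solution has average error at least $\mathrm{gap}(f,g)$ on the two functions. Summing over the common part of the two laws gives average error above $\epsilon/2$.

In the second case, $\mathrm{gap}(f,g)\le\epsilon+d^2_{\mathcal D}(f,g)/\gamma$ for all $f,g\in\mathcal F$. Let $\tau$ be a prior and let $f,f'$ be independent draws from $\tau^k$. The triangle inequality and convexity give $\mathbb E\,d_{\mathcal D}^2(f,f')\le4\,\mathbb E_{g\sim\tau}d_{\mathcal D}^2(g,\bar\tau)$. By the second claim of Lemma 4,
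$$\mathrm{gap}(\tau)\le(L+1)\epsilon+\frac{4L}\gamma\,\mathbb E_{g\sim\tau}d_{\mathcal D}^2(g,\bar\tau). \tag{6}$$

By Lemma 3, fix a prior for $f$. Let $S$ be the minimizer of $f$, with ties broken by a fixed order, and let $z_1,\dots,z_M$ be the samples, where $M=\lceil4b/(\epsilon\gamma)\rceil$. Some $t<M$ has $I(S;z_{t+1}\mid z_{\le t})\le b/M$. Let $g=\mathbb E[f\mid z_{\le t},S]\in\mathcal F$, and let $\tau$ be the law of $g$ given $z_{\le t}$. Then $\bar\tau$ is the posterior mean of $f$.

Given $(z_{\le t},S)$, the next sample is distributed as a sample of $g$. Given $z_{\le t}$ alone, it is distributed as a sample of $\bar\tau$. Hence $\mathbb E\,d_{\mathcal D}^2(g,\bar\tau)\le b/M\le\epsilon\gamma/4$. Also, $\mathbb E\,\mathrm{opt}(g)\le\mathbb Eg(S)=\mathbb E\,\mathrm{opt}(f)$. A minimizer of $\bar\tau$ thus has expected error at most $\mathbb E\,\mathrm{gap}(\tau)$, which is at most $(2L+1)\epsilon$ by (6). ■

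The same criterion decides whether any sampling distribution on a given finite set works.

**Corollary 17** *Let $X_0\subseteq\mathcal X$ be finite and let $\gamma>0$. At least one of the following holds.*

1. *For some $\mathcal D$ on $X_0$, the class is $(2L+1)\epsilon$-optimizable from $\lceil4b/(\epsilon\gamma)\rceil$ noisy samples.*
2. *There is a random pair $f,g\in\mathcal F$ that always has $\mathrm{gap}(f,g)>\epsilon$ and satisfies $\mathbb E(f(x)-g(x))^2<\gamma$ for every $x\in X_0$. Moreover, for no $\mathcal D$ on $X_0$ is the class $\epsilon/2$-optimizable from at most $1/(4\gamma)$ noisy samples.*

**Proof** Suppose that the first statement fails. By Theorem 16, every $\mathcal D$ on $X_0$ admits a pair with gap above $\epsilon$ and $d^2_{\mathcal D}<\gamma$, which gives the last claim. The map $\mathcal D\mapsto-d^2_{\mathcal D}(f,g)$ is affine. By the contrapositive of Lemma 3, some distribution over pairs with gap above $\epsilon$ has $\mathbb E\,d^2_{\mathcal D}(f,g)<\gamma$ for all $\mathcal D$ on $X_0$. Take $\mathcal D$ concentrated at $x$. ■

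## Appendix A. Concentration and information bounds

We use the following standard facts (Boucheron et al., 2013; Polyanskiy and Wu, 2025). Information is measured in nats.

**Hoeffding's inequalities.** An average $W$ of $k$ independent $[0,1]$-valued variables satisfies $\mathbb P[W\le\mathbb EW-\beta]\le e^{-2k\beta^2}$. For $N$ such averages, possibly dependent on each other, $\mathbb E\max_i(\mathbb EW_i-W_i)\le\sqrt{\ln N/(2k)}$.

**Divergences.** Let $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$, and let $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. Then
$$\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\qquad\text{and}\qquad\mathrm{TV}^2\le d^2\le\min(2\,\mathrm{TV},\mathrm{KL}).$$
Each of $\mathrm{TV}$, $d^2$ and $\mathrm{KL}$ is jointly convex, is subadditive over product distributions, and does not increase under randomized maps.

## Appendix B. Missing analysis from Section 2

**Proof of Lemma 3.** Let $I$ be a finite set of indices. The image of $\mathcal C$ under $(\Phi_i)_{i\in I}$ is compact and convex. If it missed $(-\infty,\Delta]^I$, a strictly separating hyperplane would give a distribution on $I$ with $\mathbb E_i\Phi_i(c)>\Delta$ for every $c$, contrary to the assumption. So the closed sets $\{c:\Phi_i(c)\le\Delta\}$ have the finite intersection property, and compactness gives a common point. ■

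In our applications, an algorithm is a map from sequences of samples to distributions on the finite set $A$, and a bounded statistic is a map to a compact interval. These maps form compact convex sets in the product topology. Since $\mathcal D$ is discrete, a fixed $f$ generates only countably many sequences. An expectation under $f$ is thus a uniformly convergent series in the coordinates of the map, and is continuous and affine. This is the reason for assuming that $\mathcal D$ is discrete.

**Proof of Proposition 9.** Let $n=2p$ and write $x=(u,z)$ with $u,z\in[0,1]^p$. For $\theta\in[0,1]^p$, define
$$f_\theta(u,z)=\frac1{2p}\sum_{j=1}^p\Big(\theta_j(1-u_j)^2+(1-\theta_j)u_j^2\Big)+\frac12\sum_{j=1}^p\theta_j\max\Big(0,\ z_j-\sum_{i\ne j}z_i\Big).$$
This function is convex in $x$ and affine in $\theta$. At most one term of the second sum is positive, so $f_\theta$ takes values in $[0,1]$. The $j$th term of the first sum equals $(u_j-\theta_j)^2+\theta_j(1-\theta_j)$, so $(\theta,0)$ is a minimizer. The gain over the point $(\frac12\mathbf 1,0)$ is
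$$\frac1{2p}\sum_j\Big(\theta_j-\frac12\Big)^2 .$$
Let $\mathcal D$ be uniform on the $p$ points $(\frac12\mathbf 1,e_j)$. The value at the $j$th point is $1/8+\theta_j/2$.

An exact sample reveals $\theta_j$ for a uniformly random $j$, so an empirical mean estimates the gain from $O(1/\epsilon^2)$ samples.

For a noisy sample with index $j$ and label $y$, the bounded variable $w=2y-3/4$ has mean $\theta_j-1/2$. For two samples, the kernel $\frac p2ww'\,\mathbb 1[j=j']$ is an unbiased estimate of the gain. Its second moment is $O(p)$, and its conditional mean given one of the samples is $O(1)$. Its average over all pairs among $m$ samples therefore has variance $O(p/m^2+1/m)$. This gives the stated bound.

For the lower bound, draw $\theta$ uniformly from $\{0,1\}^p$. After $p/2$ samples, at least $p/2$ coordinates are unobserved. For each of them $\mathbb E(u_j-\theta_j)^2\ge1/4$, whatever the algorithm returns. The expected error is at least $\frac1{2p}\cdot\frac p2\cdot\frac14=\frac1{16}$. ■

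## Appendix C. Missing analysis from Section 3

**Proof of Proposition 13.** For the first claim, let $s\in[1/4,3/4]$, $|h|\le\epsilon$ and $\theta=s+h$. On $[0,1]^2$, define
$$f_{s,h}(u,z)=\tfrac12\big(\theta(1-u)^2+(1-\theta)u^2\big)+\tfrac12sz .$$
These functions are convex, take values in $[0,1]$, and are affine in $(s,h)$. Sample only the point $(1/2,1)$. Its value $1/8+s/2$ reveals $s$ and nothing about $h$. The solution $(s,0)$ has error $h^2/2\le\epsilon^2$.

For any baseline, the gain is $\frac12\mathbb E_\mu(u-\theta)^2+\frac s2\mathbb E_\mu z$. Its values at $h=\epsilon$ and $h=-\epsilon$ differ by $2\epsilon|\mathbb E_\mu u-s|$. This is at least $\epsilon/2$ for one of $s=1/4$ and $s=3/4$. Every estimator thus has expected error at least $\epsilon/4$ on some function.

For the second claim, take all mixtures of $x$ and $1-x$ on $[0,1]$, sampled at $1/2$. A random endpoint is a minimizer with probability at least $1/2$. Every algorithm has average error $1/2$ on the two extreme functions.

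For the third claim, take $f_i(x)=\max(x_i,1-\sum_jx_j)$ for $i\in[n]$ and $n\ge2$, sampled at the origin. The samples carry no information. Every $e_j$ with $j\ne i$ attains the minimum $0$ of $f_i$, so a random $e_j$ succeeds with probability $1-1/n$. However, if $\sum_jx_j=s$, then the average of $f_i(x)$ over $i$ is at least $\max(s/n,1-s)\ge1/(n+1)$. No number of samples gives a smaller expected error. ■

**Proof of Theorem 14 for convex functions.** Let $A_s=\{0,1/s,\dots,1\}^n$, so that $\ln|A_s|=n\ln(s+1)$. For every $x\in[0,1]^n$, the box $(1-1/s)x+[0,1/s]^n$ contains a point of $A_s$. Write this point as $[x]=(1-1/s)x+z/s$ with $z\in[0,1]^n$. Every convex $f:[0,1]^n\to[0,1]$ satisfies
$$f([x])\le(1-1/s)f(x)+f(z)/s\le f(x)+1/s .$$
So rounding costs at most $1/s$, and the optimal values over the grid and over the cube differ by at most $1/s$. Fix a target error $\eta\le1$.

Suppose that the gain is learnable. Let $\epsilon=\eta/5$ and $s=\lceil2/\epsilon\rceil$. An estimator with error $\epsilon/2$ for the gain on the cube has error at most $\epsilon$ for the gain on $A_s$. Theorem 6 allows a baseline outside $A_s$. With $\alpha=r=1$, it gives error $4\epsilon$ on the grid, and hence error at most $\eta$ on the cube.

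Suppose that the class is weakly optimizable. Let $s=\lceil2/\epsilon^2\rceil$, so that $L=O(\log(n/\epsilon))$, and choose $\epsilon=1/\mathrm{poly}(n,1/\eta)$ with $(8L+3)\epsilon\le\eta$. Running the weak optimizer with accuracy $\epsilon^2/2$ and rounding its answer gives (4) on $A_s$. Theorem 12 then gives an estimator with error at most $(8L+2)\epsilon+1/s\le\eta$ for the gain on the cube.

In both cases the number of samples is $\mathrm{poly}(n,1/\eta)$. The remaining implication is again Markov's inequality. ■
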